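# REACH-Level Variance for Every Outcome from One Pool of Timelines: The SHARE and SPARE Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models of electronic health records (EHRs) predict clinical outcomes by simulating patient futures. The REACH estimator of Solo et al. is unbiased and has no more variance than Monte Carlo or SCOPE. With $n$ timelines, however, it needs $np$ extra generations on average for every outcome of risk $p$. We remove almost all of this cost. From $N$ ordinary timelines, our SPARE estimator is exactly unbiased, lies in $[0,1]$, and needs one extra generation with probability $p^N$ and none otherwise. For every model, its variance is within a factor $10\kappa/(1-p)$ of $N$-sample REACH, where $\kappa\approx1.204$. Our SHARE estimator allows up to $k$ extra generations, lowers the factor to $(1+1/k)\kappa/(1-p)$, and equals REACH when $k=N$. We prove that both $p^N$ and $\kappa/(1-p)$ are optimal. For $K$ outcomes with risks bounded away from one, the variance guarantee of $n$-sample REACH therefore costs $O(n+\log K)$ generations, compared with up to order $nK$ before.

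## 1 Introduction

A generative EHR model can answer many clinical questions with one pool of simulated futures. Each risk is estimated by the fraction of futures that contain the corresponding token. Generation is expensive, so the variance obtained from a given pool determines how practical this approach is.

Solo et al. [1] use next-token probabilities to obtain two further estimators. SCOPE reuses one pool for all outcomes, but it can exceed one and can be noisier than Monte Carlo. REACH always returns a probability, and their main theorem shows that its variance is never above that of either alternative. For each outcome, though, REACH must regenerate part of every timeline in which that outcome occurs. Its cost grows with the product of the pool size and the number of outcomes.

We show that a constant-factor enlargement of the shared pool can replace this regeneration. The idea is to compare timelines by how much hazard they have accumulated. On that scale, the outcome censors a timeline's REACH score independently of the score itself. The weight of a censored timeline can then be passed to timelines that are still running.

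The paper makes four contributions.

- **A generalization of the REACH theorem** *(SHARE).* For every budget of $k$ extra generations per outcome, we give an unbiased estimator in $[0,1]$ with a finite-sample variance guarantee. The case $k=N$ is REACH.
- **Exponentially small marginal cost** *(SPARE).* The expected number of extra generations falls from $Np$ to $p^N$, with no bias and no clipping.
- **A guarantee at equal pool size** *(SHARE & SPARE).* For every model, the asymptotic variance is at most that of Monte Carlo and at most $\kappa/(1-p)$ times that of REACH.
- **Matching lower bounds** *(all estimators).* The probability $p^N$ cannot be lowered. With $o(N)$ extra generations, neither can the factor $\kappa/(1-p)$, even if bias is allowed.

### 1.1 Problem Statement

Fix a patient history, an autoregressive model $P$ on a finite vocabulary, and a stopping rule that ends each timeline within a bounded number of tokens. An *ordinary timeline* is a continuation sampled from $P$. Let $p$ be the probability that it contains the outcome token $O$. We write $q=1-p$ and assume $q>0$.

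A *backbone* is sampled with $O$ masked and the other probabilities renormalized. Let $h_t$ be the unmasked probability of $O$ at step $t$. Put $\Pi_t=\prod_{s\le t}(1-h_s)$, and let $W$ be the final value of this product. If some $h_t=1$, the backbone stops there with $W=0$.

REACH, written $\mathcal R_n$, averages $1-W$ over $n$ backbones. An ordinary timeline containing $O$ is turned into a backbone by a *completion*, that is, masked generation from just before its first $O$. Write $\sigma^2=\operatorname{Var}(W)$ and $\mathcal S_n$ for $n$-sample SCOPE. The main theorem of [1] is

$$
\mathbb E\mathcal R_n=p,\qquad \operatorname{Var}(\mathcal R_n)=\frac{\sigma^2}{n}\le\min\Big\{\frac{pq}{n},\ \operatorname{Var}(\mathcal S_n)\Big\}. \tag{1}
$$

We seek variance at most $\sigma^2/n$ for many outcomes at once, using as few completions as possible. Appendix A lists the notation.

## 2 Description of SHARE and SPARE

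### 2.1 A Common Scale for Timelines

Sample $N$ ordinary timelines. For a given outcome, compute $\Pi_t$ along each timeline up to its first $O$.

- Timeline $i$ is a *miss* if it does not contain $O$. Its final product $W_i$ is known, and we call this its *exit level*.
- Timeline $i$ is a *hit* if its first $O$ occurs at some step $t$. Its exit level $U_i$ is drawn uniformly from $(\Pi_t,\Pi_{t-1}]$. Its value $W_i<U_i$ is unknown unless we complete it.

Our bounds involve two quantities. Let $w_1>\dots>w_m$ be the possible values of $W$, and let $G_j=\mathbb P(W\le w_j)$. For $j<m$, define

$$
\lambda_j=\mathbb P(W=w_j\mid W\le w_j),\quad e_j=w_j-\mathbb E[W\mid W<w_j],\quad v_j=G_j\lambda_j(1-\lambda_j)e_j^2 .
$$

The first quantity is

$$
\nu=\sum_{j<m}v_j/w_j .
$$

The second is the radius of convergence $\kappa$ of the series

$$
y(x)=\sum_{r\ge1}c_rx^r,\qquad c_1=\frac12,\qquad c_r=\frac{r}{2(r+1)}\sum_{i=1}^{r-1}c_ic_{r-i}\quad(r\ge2). \tag{2}
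$$

Appendix B proves $1<\kappa<5/4$. Numerically $\kappa\approx1.204$, a value no proof relies on. The estimators themselves use neither $\nu$ nor $\kappa$.

### 2.2 Shared Hazard-Aligned Redistribution Estimator (SHARE)

Fix $1\le k\le N$. Every timeline starts *active* with weight $1/N$. Sweep a level $u$ from $1$ down to $0$, and apply two rules.

1. When $u$ reaches $W_i$ for an active timeline, that timeline *finishes*. It becomes inactive and keeps its current weight. Tied timelines finish together.
2. When $u$ reaches $U_i$ for an active hit, count the active timelines. If there are more than $k$, *drop* the hit and divide its weight equally among the other active timelines. Otherwise, complete it and leave it active until $u=W_i$.

SHARE, written $\mathcal K_{N,k}$, is the weighted sum of $1-W_i$ over the finished timelines.

**Theorem 1.** *For every model, outcome and $1\le k\le N$, the estimator $\mathcal K_{N,k}$ is unbiased, lies in $[0,1]$, and uses at most $k$ completions. Moreover,*

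$$
\operatorname{Var}(\mathcal K_{N,k})\le\min\Big\{\frac{k+1}{k}\cdot\frac{\nu}{N+1},\ \frac{\sigma^2}{k}\Big\},
\qquad
\sigma^2\le\nu\le\min\Big\{pq,\ \frac{\kappa\sigma^2}{q}\Big\}.
$$

*For a fixed model and fixed $k$, we have $N\operatorname{Var}(\mathcal K_{N,k})\to\nu$.*

When $k=N$ nothing is dropped, so $\mathcal K_{N,N}=\mathcal R_N$.

### 2.3 Single-Pool Adjusted Redistribution Estimator (SPARE)

Run the sweep with $k=1$. No completion is needed until exactly one timeline is active. Call it the *lone* timeline, and let $\tau$ be the level at which it becomes lone ($\tau=1$ if $N=1$). SPARE, written $\mathcal L_N$, replaces its value $W$ by $\widetilde W$ as follows.

| Case | How the timeline became lone | $\widetilde W$ for a miss | $\widetilde W$ for a hit |
|---|---|---|---|
| (a) | No other timeline has finished | $W$ | $W$, by completion |
| (b) | The other active timelines finished at $\tau$ | $W$ | $2U-\tau$ |
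| (c) | A drop occurred at $\tau$, after an earlier finish | $\tau$ | $0$ |

If no timeline is ever lone, then $\mathcal L_N=\mathcal K_{N,1}$.

**Theorem 2.** *For every model, outcome and $N\ge1$, the estimator $\mathcal L_N$ is unbiased and lies in $[0,1]$. It uses one completion if all $N$ timelines contain $O$, which has probability $p^N$, and none otherwise. Moreover,*

$$
\operatorname{Var}(\mathcal L_N)\le\frac{10\,\nu}{N+1}\le\frac{10\kappa}{q}\cdot\frac{\sigma^2}{N+1}.
$$

*For a fixed model, $N\operatorname{Var}(\mathcal L_N)\to\nu$.*

### 2.4 Limits on Any Estimator

A *procedure* receives $N$ ordinary timelines and every next-token distribution along them. It may randomize and may adaptively request *rollouts*. A rollout follows one path, with tokens sampled or chosen freely, and reveals all next-token distributions along that path. A completion is one kind of rollout. The procedure has no other access to the model, and its output $\hat p$ may be biased.

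**Theorem 3.**

*(a) Suppose a procedure is almost surely exact whenever $\sigma^2=0$, as any error bound proportional to $\sigma^2$ requires. Then for each $p\in(0,1)$ there is a model of risk $p$ on which it requests a rollout with probability at least $p^N$.*

*(b) Let $I\subset(0,1)$ be a nonempty open interval. Suppose that for each $N$, a procedure requests at most $k_N=o(N)$ rollouts in expectation on every model, and that*

$$
\mathbb E(\hat p-p)^2\le C_N\frac{\sigma^2}{qN}
$$

*on every model with $p\in I$. Then $\liminf_N C_N\ge\kappa$.*

SPARE attains the bound in (a). SHARE with $k=\lceil\sqrt N\rceil$ attains the bound in (b).

## 3 Related Work

The closest work is [1], whose estimators have earlier counterparts in simulation. Summed hazards were studied by Ross [2] and Glasserman [3], and conditioning on one-step survival by Glasserman and Staum [4]. Boyd et al. [5] use masked proposals for hitting probabilities of neural sequence models. They reuse samples between queries whose masks agree on the initial steps, which does not cover different outcome tokens.

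More recently, Yang et al. [6] use a first-hit decomposition to estimate occurrence probabilities for a whole vocabulary from shared samples. Re et al. [7] build estimators from prefix potentials and show that an optimally weighted control variate does no worse than the baseline on the same samples. Our benchmark is different: one shared pool must compete with a separate masked sample for each outcome. Theorem 3 also applies to potentials fitted from the pool alone.

Several of our tools come from survival analysis. The sweep is Efron's redistribution form [8] of the Kaplan–Meier estimator [9], with the clinical outcome acting as the censoring event. Its martingale analysis is classical [10], as is its asymptotic efficiency [11], and $\nu$ is the usual asymptotic variance of its mean under uniform censoring. The unmodified estimator is biased [12]. Our rules for the last active timelines remove that bias while giving variance bounds that hold uniformly over models. The value $2U-\tau$ has the form of the Robson–Whitlock endpoint correction [13].

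A single pair $(W,U)$ is an instance of Cohen's monotone sampling. For estimating $1-W$ from one such observation, Cohen [14] computed the optimal second-moment ratio numerically as about $1.204$. That one-observation problem and its numerical value are due to her. We give an analytic description of the constant and show that, divided by $1-p$, it governs the variance of pooled estimation.

## 4 Proofs

### 4.1 Derivation and Unbiasedness of $\mathcal K$ (SHARE)

**A coupling.** Draw a backbone $\hat X$ from the masked law $\hat P$, and draw an independent uniform *seed* $U\in(0,1)$. If $U\le W$, output $\hat X$. Otherwise output $\hat X_{1:t-1}$ followed by $O$, where $\Pi_t<U\le\Pi_{t-1}$.

For outcome-free prefixes, $\hat P(x_{1:t})\Pi_t=P(x_{1:t})$. So each outcome-free timeline is output with its probability under $P$. The sequence $x_{1:t-1}O$ is output with probability

$$
\hat P(x_{1:t-1})(\Pi_{t-1}-\Pi_t)=P(x_{1:t-1})h_t .
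$$

The output is therefore an ordinary timeline up to its first $O$. Given an output that is a hit at step $t$, the seed is uniform on $(\Pi_t,\Pi_{t-1}]$, and the rest of the backbone is an independent completion.

We may thus represent the pool by i.i.d. pairs $(W_i,U_i)$ with independent coordinates. Timeline $i$ is a hit exactly when $U_i>W_i$, and its exit level is $\max(W_i,U_i)$. In particular $\mathbb EW=q$. We ignore the null event that a seed equals another seed or some $w_j$.

**The state of the sweep.** All active timelines have the same weight. Record the drops and finishes down to level $u$. This record constrains each pair separately. For an active timeline, it says only that $W_i$ has not been reached and that $U_i$ lies below every level at which the timeline could have been dropped. Hence, given the record:

- the active $W_i$ are i.i.d., with the law of $W$ conditioned on not having been reached;
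- if more than $k$ timelines are active, their seeds are i.i.d. uniform on $(0,u)$ and independent of the $W_i$.

**Unbiasedness.** Let $Y_j$ and $\omega_j$ be the number and common weight of the active timelines on arrival at $w_j$, with $\omega_j=0$ if $Y_j=0$. The number $B_j$ that finish there is conditionally $\operatorname{Bin}(Y_j,\lambda_j)$.

Let $F_j$ be the weighted sum of $W_i$ over timelines that finished earlier, and set

$$
H_j=F_j+Y_j\omega_j\,\mathbb E[W\mid W\le w_j].
$$

Drops preserve the total active weight. Therefore $H_1=q$, $H_m=1-\mathcal K_{N,k}$, and

$$
H_{j+1}-H_j=\omega_je_j(B_j-\lambda_jY_j).
$$

These are martingale differences, so $\mathbb E\mathcal K_{N,k}=p$ and

$$
\operatorname{Var}(\mathcal K_{N,k})=\sum_{j<m}\mathbb E[Y_j\omega_j^2]\,\frac{v_j}{G_j}. \tag{3}
$$

The final weights are nonnegative and sum to one, so $\mathcal K_{N,k}\in[0,1]$. Completions start only once at most $k$ timelines are active, and each timeline is completed at most once. There are thus at most $k$ completions.

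### 4.2 Characterization of the Variance of $\mathcal K$

Finishing at $w_j$ multiplies the expected active weight by $1-\lambda_j$. Hence $\mathbb E[Y_j\omega_j]=G_j$. Taking $N=k=1$ in (3) gives

$$
\sigma^2=\sum_{j<m}v_j\le\nu. \tag{4}
$$

A drop leaves at least $k$ timelines active, so $\omega_j\le1/k$. Equations (3) and (4) then give $\operatorname{Var}(\mathcal K_{N,k})\le\sigma^2/k$.

**The bound in terms of $\nu$.** When $Y$ timelines of weight $\omega$ are active, define

$$
\Phi=Y\omega^2f(Y),\qquad f(Y)=\frac{\max(Y,k)}{\max(Y,k)+1}.
$$

Initially $\Phi=1/(N+1)$. Since $f$ is nondecreasing, finishing at $w_j$ multiplies $\Phi$ by at most $1-\lambda_j$ in conditional expectation.

Next consider the passage from $w_{j-1}$ to $w_j$, where $w_0=1$ and $j<m$. Put $\rho=w_j/w_{j-1}\in(0,1]$. If $Y\le k$, then $\Phi$ does not change. If $Y>k$, the new count is $Y'=\max(k,B)$ with $B\sim\operatorname{Bin}(Y,\rho)$, and the total weight $Y\omega$ is preserved. Thus

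$$
\mathbb E\Phi'=(Y\omega)^2\,\mathbb E\frac1{Y'+1}
\le(Y\omega)^2\,\mathbb E\frac1{B+1}
=(Y\omega)^2\frac{1-(1-\rho)^{Y+1}}{(Y+1)\rho}\le\frac{\Phi}{\rho}.
$$

Multiplying these factors, the value $\Phi_j$ on arrival at $w_j$ satisfies

$$
\mathbb E\Phi_j\le\frac{G_j}{(N+1)w_j}. \tag{5}
$$

Since $f\ge k/(k+1)$, substituting (5) into (3) proves the bound.

**The limit.** Let $T_j$ count the timelines with $\max(W_i,U_i)\le w_j$. Then $T_j\sim\operatorname{Bin}(N,G_jw_j)$ and $T_j\le Y_j\le T_j+k$. For any fixed integer $\ell\ge1$,

$$
\frac{G_j^2}{NG_jw_j+k}\le\mathbb E[Y_j\omega_j^2]\le\Big(1+\frac1\ell\Big)\mathbb E\Phi_j+\mathbb P(T_j<\ell).
$$

The left inequality is Cauchy–Schwarz applied to $\mathbb E[Y_j\omega_j]=G_j$. The right one uses $Y_j\omega_j^2\le1$. The last probability is exponentially small in $N$. Letting $N\to\infty$ and then $\ell\to\infty$ gives $N\operatorname{Var}(\mathcal K_{N,k})\to\nu$.

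**Comparison with Monte Carlo and REACH.** Both upper bounds on $\nu$ come from the following form of the classical information bound.

**Lemma 4.** *Let $Z$ be a square-integrable function of one timeline's exit level and hit indicator. If $\mathbb E[Z\mid W]=W$, then $\nu\le\operatorname{Var}(Z)$.*

*Proof.* For $j<m$, put $\chi_j=\mathbf 1\{W=w_j\}-\lambda_j\mathbf 1\{W\le w_j\}$ and $\psi_j=\chi_j\mathbf 1\{U\le w_j\}$. Each $\chi_j$ has mean zero and is constant on the support of $\chi_l$ for $l>j$. Since $U$ is independent of $W$, the $\psi_j$ are centered and orthogonal, with

$$
\mathbb E\psi_j^2=w_jG_j\lambda_j(1-\lambda_j).
$$

On $\{W\le w_j<U\}$, the variable $Z$ depends only on $U$. Hence $\mathbb E[Z\chi_j\mathbf 1\{U>w_j\}]=0$, and

$$
\mathbb E[Z\psi_j]=\mathbb E[Z\chi_j]=\mathbb E[W\chi_j]=G_j\lambda_j(1-\lambda_j)e_j.
$$

Bessel's inequality gives $\operatorname{Var}(Z)\ge\sum_j(\mathbb E Z\psi_j)^2/\mathbb E\psi_j^2=\nu$. ∎

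Taking $Z=\mathbf 1\{U\le W\}$ gives $\nu\le pq$.

For the other bound, Appendix B constructs continuous functions $a,b$ on $[0,1]$ such that

$$
wb(w)+\int_w^1a=1-w,\qquad wb(w)^2+\int_w^1a^2=\kappa(1-w)^2. \tag{6}
$$

Define

$$
Z-q=\begin{cases}
(W-q)/W&\text{for a miss with }W\ge q,\\
0&\text{for a hit with }U\ge q,\\
-b(W/q)&\text{for a miss with }W<q,\\
-a(U/q)&\text{for a hit with }U<q.
\end{cases}
$$

Given $W\ge q$, this has mean $W-q$ and second moment $(W-q)^2/W\le(W-q)^2/q$. Given $W<q$, equation (6) with $w=W/q$ gives mean $W-q$ and second moment $\kappa(W-q)^2/q$. Lemma 4 yields $\nu\le\kappa\sigma^2/q$. This completes the proof of Theorem 1. ∎

### 4.3 Derivation and Unbiasedness of $\mathcal L$ (SPARE)

Since $\mathcal L_1=\mathcal K_{1,1}$, assume $N\ge2$. Timeline $i$ becomes lone exactly when its exit level is strictly below the smallest exit level $\tau$ of the others.

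Condition on this event, on all the other pairs, and on $W=W_i$. This determines $\tau$, the lone weight $\omega$, the case, and $\mathcal K_{N,1}$. The lone seed remains uniform on $(0,\tau)$.

In case (a), $\widetilde W=W$. In case (b), the conditional mean and variance of $\widetilde W$ are

$$
\frac{W^2}{\tau}+\frac1\tau\int_W^\tau(2u-\tau)\,du=W,
\qquad
\frac1\tau\int_W^\tau(2u-\tau-W)^2du=\frac{(\tau-W)^3}{3\tau}.
$$

In case (c), they are $W$ and $W(\tau-W)$. Thus $\mathcal L_N$ is unbiased, and

$$
\operatorname{Var}(\mathcal L_N)-\operatorname{Var}(\mathcal K_{N,1})
=\mathbb E(\mathcal L_N-\mathcal K_{N,1})^2=E_b+E_c, \tag{7}
$$

where

$$
E_b=\mathbb E\Big[\omega^2\frac{(\tau-W)^3}{3\tau};\ \text{case (b)}\Big],\qquad
E_c=\mathbb E\big[\omega^2W(\tau-W);\ \text{case (c)}\big].
$$

Always $\widetilde W\le1$, and $\widetilde W$ can be negative only in case (b). In that case $\widetilde W\ge-\tau$, while another timeline has finished with value $\tau$ and the same weight $\omega$. Their combined contribution to the weighted sum of values is nonnegative. Hence $\mathcal L_N\in[0,1]$.

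A completion occurs exactly when all other timelines are dropped and the lone timeline is a hit. This is the event that all $N$ timelines are hits.

### 4.4 Characterization of the Variance of $\mathcal L$

We bound the excess in (7) by the variance already present in (3). Write $\operatorname{Var}(\mathcal K_{N,1})=\Sigma_1+\Sigma_2$, where the two parts restrict the expectations in (3) to $Y_j=1$ and $Y_j\ge2$, respectively.

Let $A_j=\{0<B_j<Y_j\}$, and let $r_j=Y_j-B_j$ be the number of timelines left active after $w_j$. The event $A_j$ requires $Y_j\ge2$. If the active timelines are placed on a cycle, it also requires a finishing timeline followed by one that does not finish. Its conditional probability is therefore at most $Y_j\lambda_j(1-\lambda_j)$, and

$$
\sum_{j<m}e_j^2\,\mathbb E[\omega_j^2;A_j]\le\Sigma_2. \tag{8}
$$

**Case (b).** This case is the disjoint union of the events $A_j'=A_j\cap\{r_j=1\}$. Using $(\tau-W)^3/\tau\le(\tau-W)^2$, we get

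$$
E_b\le\frac13\sum_{j<m}\mathbb E[\omega_j^2;A_j']\,\big(e_j^2+\operatorname{Var}(W\mid W<w_j)\big).
$$

Applying (4) to the conditional law gives $\operatorname{Var}(W\mid W<w_j)=\sum_{j<l<m}v_l/G_{j+1}$. Also, for $l>j$,

$$
\mathbb E[Y_l\omega_l^2;A_j']=\mathbb E[\omega_j^2;A_j']\,G_l/G_{j+1}.
$$

On $A_j'$ we have $Y_l\le1$, so the conditional-variance terms sum to at most $\Sigma_1$. Hence

$$
E_b\le\frac13\Sigma_1+\frac13\sum_{j<m}e_j^2\,\mathbb E[\omega_j^2;A_j,\,r_j=1]. \tag{9}
$$

**Case (c).** Let $w_j$ be the last level at which a timeline finishes before one becomes lone. Then $A_j$ holds with $r=r_j\ge2$. Of those $r$ timelines, $r-1$ are dropped, so the lone weight is $r\omega_j$.

Fix $j$, condition on the record through $w_j$, and divide all levels by $w_j$. The $r$ active timelines now have independent uniform seeds on $(0,1)$. Their values are independent copies of a variable $\xi\in[0,1)$ with $1-\mathbb E\xi=e_j/w_j$.

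There are $r(r-1)$ choices of the lone timeline and the last dropped timeline. If the last drop is at level $x$, three conditions are necessary:

- the last dropped timeline has seed $x$ and value below $x$;
- the lone timeline has both its seed and its value below $x$;
- the other $r-2$ seeds exceed $x$.

The conditional contribution of this $j$ to $E_c$ is therefore at most $\omega_j^2w_j^2J_r$, where

$$
J_r=r^3(r-1)\int_0^1x(1-x)^{r-2}\,\mathbb P(\xi<x)\,\mathbb E[\xi(x-\xi)_+]\,dx. \tag{10}
$$

Appendix C proves $J_r\le4(1-\mathbb E\xi)^2$. Thus

$$
E_c\le4\sum_{j<m}e_j^2\,\mathbb E[\omega_j^2;A_j,\,r_j\ge2].
$$

Together with (8) and (9), this gives $E_b+E_c\le\Sigma_1/3+4\Sigma_2$. By Theorem 1,

$$
\operatorname{Var}(\mathcal L_N)\le5\operatorname{Var}(\mathcal K_{N,1})\le\frac{10\nu}{N+1}.
$$

**The limit.** If $m=1$, both variances vanish, so assume $m\ge2$.

If $w_m>0$, there is no lone timeline once two misses have value $w_m$. If $w_m=0$, suppose two timelines have value $0$ and seeds below $w_{m-1}$. Then a timeline becomes lone through a drop below $w_{m-1}$, and $\widetilde W=W=0$.

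In either situation, the two required timelines exist except with exponentially small probability. Since $|\mathcal L_N-\mathcal K_{N,1}|\le1$, the excess (7) is exponentially small. This completes the proof of Theorem 2. ∎

### 4.5 Optimality of the Two Guarantees

**Proof of Theorem 3(a).** Consider two models whose first token is $O$ with probability $p$ and $0$ otherwise. Both end after $O$. After $0$, the first model ends, while the second emits $O$ or ends with equal probability. Both have $\sigma^2=0$, and their risks are $p$ and $(1+p)/2$.

With probability $p^N$, every timeline starts with $O$, and the procedure receives the same input under both models. If it then answered without a rollout with positive probability, it could not be exact on both. ∎

**Proof of Theorem 3(b).** Fix a finitely supported law of $W$ with $\sigma^2>0$ and risk in $I$. We show that $\liminf C_N\ge q\nu/\sigma^2$. Appendix D shows that the supremum of this ratio is $\kappa$ at every risk in $(0,1)$.

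*A family of laws.* For $j<m$, set

$$
\lambda_j(\theta)=\lambda_j+\theta\alpha_j,\qquad \alpha_j=\lambda_j(1-\lambda_j)e_j/w_j .
$$

These define a law on the same atoms, with corresponding $G_j(\theta)$, $q(\theta)$ and $\sigma^2(\theta)$. Choose $\delta>0$ so that $\lambda_j(\theta)\in(0,1)$ and $1-q(\theta)\in I$ whenever $|\theta|\le\delta$. Put

$$
\iota(\theta)=\sum_{j<m}\frac{w_jG_j(\theta)\alpha_j^2}{\lambda_j(\theta)(1-\lambda_j(\theta))}.
$$

Then $\iota(0)=\nu$. Since $\partial q/\partial\lambda_j=G_je_j$, also $q'(0)=\nu$.

*A model that hides the law.* For each address $z\in\{0,1\}^\ell$ and each $j<m$, draw an independent bit $\eta_{z,j}$ with mean $\lambda_j(\theta)$. Set $\eta_{z,m}=1$.

Given these bits, the model emits a uniform address $z$ and then passes through stages $j=1,2,\dots$. The first token of stage $j$ is $O$ with probability $1-w_j/w_{j-1}$ and is $0$ otherwise. After that $0$, the second token is END if $\eta_{z,j}=1$ and is $0$ otherwise. After $O$, or after any prefix of probability zero, the model emits END.

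A backbone with address $z$ has $W=w_j$ for the first $j$ with $\eta_{z,j}=1$. By the law of large numbers, the realized model's values of $q$ and $\sigma^2$ converge in probability to $q(\theta)$ and $\sigma^2(\theta)$ as $\ell\to\infty$.

*Information.* Regard all sampling randomness and the procedure's own randomness as observed. This randomness is independent of $\theta$ and of the bits. Given it, the experiment adaptively reads bits from a finite set.

An ordinary timeline reads a stage-$j$ bit with probability $w_jG_j(\theta)$. A rollout reads at most one bit at each stage. The score is the sum, over the distinct bits read, of

$$
\frac{\alpha_j(\eta_{z,j}-\lambda_j(\theta))}{\lambda_j(\theta)(1-\lambda_j(\theta))}.
$$

These terms are martingale differences. Hence the Fisher information satisfies $\mathcal I(\theta)\le N\iota(\theta)+Ck_N$, with $C$ independent of $N$, $\ell$ and $\theta$.

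Give $\theta$ a continuously differentiable prior density on $[-\delta,\delta]$ that vanishes at the endpoints and has finite Fisher information $\mathcal I_0$. The van Trees inequality [15] states that every estimator $\hat q$ satisfies

$$
\mathbb E(\hat q-q(\theta))^2\ge\frac{(\mathbb Eq'(\theta))^2}{\mathbb E\mathcal I(\theta)+\mathcal I_0}.
$$

Its regularity conditions hold because, given the auxiliary randomness, there are finitely many possible records, each with a positive probability that is polynomial in $\theta$.

Apply this to $\hat q=1-\hat p$, clipped to $[0,1]$. Clipping does not increase the error. For fixed $N$, let $\ell\to\infty$. The realized risk lies in a fixed compact subinterval of $I$ with probability tending to one. The assumed error bound and bounded convergence then give

$$
\frac{C_N}{N}\,\mathbb E\frac{\sigma^2(\theta)}{q(\theta)}
\ge\frac{(\mathbb Eq'(\theta))^2}{N\,\mathbb E\iota(\theta)+Ck_N+\mathcal I_0}.
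$$

Letting $N\to\infty$ and then $\delta\to0$ yields $\liminf C_N\ge q\nu/\sigma^2$. ∎

## 5 Results

The table compares the estimators on a pool of $N$ timelines. All five are unbiased.

| Estimator | Always in $[0,1]$ | Completions per outcome | Variance |
|---|---|---|---|
| Monte Carlo | yes | $0$ | $pq/N$ |
| SCOPE [1] | no | $0$ | can exceed $pq/N$ |
| REACH [1] | yes | $Np$ on average | $\sigma^2/N$ |
| SHARE | yes | at most $k$ | $\le(1+1/k)\kappa\sigma^2/(q(N+1))$ |
| SPARE | yes | $p^N$ on average | $\le10\kappa\sigma^2/(q(N+1))$ |

By Theorem 3(a), neither Monte Carlo nor SCOPE has variance bounded by any multiple of $\sigma^2$. No fixed enlargement of their pool reproduces the REACH guarantee. For the new estimators, a fixed enlargement suffices.

**Corollary 5.** *Consider $K$ outcomes with risks $p_1,\dots,p_K\le\bar p<1$, and let*

$$
N\ge\frac{\max\{10\kappa n,\ \ln K\}}{1-\bar p}.
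$$

*Apply SPARE to one pool of $N$ timelines. For every outcome, it gives an unbiased estimate in $[0,1]$ whose variance is at most that of $n$-sample REACH, SCOPE and Monte Carlo. The expected number of completions over the entire panel is at most one.*

*Proof.* Theorem 2 bounds each variance by the corresponding $\sigma^2/n$, and (1) gives the other comparisons. The expected number of completions is $\sum_op_o^N\le Ke^{-N(1-\bar p)}\le1$. ∎

For the same panel, REACH uses $n(1+\sum_op_o)$ generations on average. For example, take $n=100$ and $1{,}000$ outcomes of risk $0.2$. REACH then uses $20{,}100$ generations on average. Using only $\kappa<5/4$, SPARE guarantees variances at least as small with $1{,}562$ timelines and a negligible chance of any completion. SHARE with $k=1$ does so with $312$ timelines and at most $1{,}000$ completions.

## 6 Conclusion

The variance guarantee of REACH can be obtained almost without outcome-specific generation. Aligning ordinary timelines by accumulated hazard and redistributing their weights preserves both exact unbiasedness and the range $[0,1]$. With $o(N)$ completions, the optimal worst-case variance factor is asymptotically $\kappa/(1-p)$. The least worst-case completion probability compatible with any finite factor is exactly $p^N$.

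### 6.1 Limitations

The saving comes from sharing across outcomes, so REACH can remain cheaper for a small panel of rare outcomes. At equal pool size, we do not claim lower variance than REACH or SCOPE, and the comparison with Monte Carlo is asymptotic. The factor $10$ in Theorem 2 is not claimed to be optimal. We count generated sequences, whose token lengths may differ, and we report no experiments on patient data.

### 6.2 Future Work

SPARE attains the constant $\kappa$ in the limit for each fixed model, while SHARE approaches it uniformly over models. We leave open whether one unbiased estimator in $[0,1]$ can approach it uniformly with completion probability $p^N$. Measuring $\nu/\sigma^2$ on trained EHR models would show how conservative the worst-case bounds are.

## Appendix A: Nomenclature

- $p,\ q$: the outcome risk and its complement.
- $W,\ \sigma^2$: one minus a backbone's REACH score, and its variance.
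- $U$: the uniform seed of a timeline.
- $w_j,\ G_j,\ \lambda_j,\ e_j,\ v_j,\ \nu$: the features of the law of $W$ defined in Section 2.1.
- $Y_j,\ \omega_j$: the active count and common weight on arrival at $w_j$.
- $\mathcal R_n,\ \mathcal S_n,\ \mathcal K_{N,k},\ \mathcal L_N$: REACH, SCOPE, SHARE and SPARE.

## Appendix B: Derivation of the Constant $\kappa$

**Proof that $y(\kappa)=1$ and $\kappa>1$.** Replacing $r/(2(r+1))$ by $1/2$ in (2) gives the coefficients of $1-\sqrt{1-x}$. These dominate the $c_r$, strictly at $r=2$. Hence $\kappa\ge1$ and $y(1)<1$.

Comparing coefficients gives

$$
x(1-y)y'=x-y\qquad(0\le x<\kappa). \tag{11}
$$

On this interval, $y(x)=1$ would force $x=1$, which is impossible. So $y<1$ on $[0,\kappa)$. It follows that $\kappa\le2$, because $y(x)\ge x/2$, and that $y(\kappa)\le1$.

If $y(\kappa)<1$, then (11) is a regular analytic differential equation at $(\kappa,y(\kappa))$, and $y$ continues analytically through $\kappa$. This contradicts Pringsheim's theorem, which says that a power series with nonnegative coefficients is singular at its radius of convergence. Thus $y(\kappa)=1$, and so $\kappa>1$.

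**Proof that $\kappa<5/4$.** The recursion can be written as

$$
(1+1/r)c_r=\mathbf 1\{r=1\}+\tfrac12\sum_{i=1}^{r-1}c_ic_{r-i}.
$$

Multiply by $\kappa^r$ and sum over $r$. Using $y(\kappa)=1$ and $(c_1,\dots,c_4)=(\frac12,\frac1{12},\frac1{32},\frac{11}{720})$, and bounding $1/r$ by $1/5$ for $r\ge5$, we obtain

$$
\kappa-\frac12=\sum_{r\ge1}\frac{c_r\kappa^r}{r}
\le\frac15+\frac{2\kappa}5+\frac{\kappa^2}{40}+\frac{\kappa^3}{240}+\frac{11\kappa^4}{14400}.
$$

The right side minus the left side is a convex polynomial on the positive axis. It is negative at both $5/4$ and $2$, so $\kappa\notin[5/4,2]$.

**Proof of (6).** Let $d(u)=1-y(\kappa u)$. Then $d(1)=0$, and (11) gives

$$
u\,d(u)\,d'(u)=1-d(u)-\kappa u. \tag{12}
$$

Set $b(u)=\kappa(1-u)-d(u)^2/2$ and $a=b+d$. By (12), $ub'(u)=d(u)-1$. On $(0,1)$, the derivatives of the two left sides of (6) are therefore

$$
b+(d-1)-a=-1
$$

and

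$$
b^2+2b(d-1)-a^2=-2b-d^2=-2\kappa(1-w).
$$

Both left sides are continuous on $[0,1]$ and vanish at $w=1$. This proves (6). ∎

## Appendix C: Proof of $J_r\le4(1-\mathbb E\xi)^2$

Write $\varepsilon=1-\mathbb E\xi$ and $g(x)=\mathbb P(\xi<x)$.

For $r=2$, let $Q(x)=\mathbb E(x-\xi)_+$. Then $Q'=g$ almost everywhere, $Q(0)=0$ and $Q(1)=\varepsilon$. Since $x,\xi\le1$, equation (10) gives

$$
J_2\le8\int_0^1Q'Q=4\varepsilon^2.
$$

For $r\ge3$, fix $x<1$ with $g(x)>0$ and put $\mu=\mathbb E[\xi\mid\xi<x]$. Jensen's inequality gives $\mathbb E[\xi(x-\xi)_+]\le g(x)\mu(x-\mu)$. Also $g(x)(1-\mu)\le\varepsilon$. By the arithmetic–geometric mean inequality,

$$
4\mu(1-x)(x-\mu)\le\big(\mu(1-x)+x-\mu\big)^2=x^2(1-\mu)^2.
$$

Combining these three facts gives

$$
g(x)\,\mathbb E[\xi(x-\xi)_+]\le\frac{\varepsilon^2x^2}{4(1-x)}.
$$

Hence

$$
J_r\le\frac{\varepsilon^2r^3(r-1)}4\int_0^1x^3(1-x)^{r-3}dx
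=\frac{3r^2\varepsilon^2}{2(r+1)(r-2)}\le\frac{27}{8}\varepsilon^2 .\qquad∎
$$

## Appendix D: Sharpness of $\nu\le\kappa\sigma^2/q$

We show that, for each $q\in(0,1)$, the supremum of $q\nu/\sigma^2$ over nondegenerate finitely supported laws on $[0,1]$ with mean $q$ is $\kappa$. Section 4.2 gives the upper bound.

**An extremal shape.** With $d$ as in Appendix B, define

$$
Q(u)=\exp\Big(-\int_u^1\frac{\mathrm dt}{t\,d(t)}\Big),\qquad g(u)=Q'(u)=\frac{Q(u)}{u\,d(u)}.
$$

By (12), $(d^2)'\to-2(\kappa-1)<0$ as $u\to1$, so the integral converges at $1$. We have $Q(1)=1$ and $0<Q(u)\le u$, and we set $Q(0)=0$.

Put $s(u)=1-(u\,d(u))'=(u\,y(\kappa u))'>0$. Then $g'/g=s/(ud)$, so $g$ is strictly increasing. Using (12),

$$
\frac{Q^2g'}{ug^2}=\frac{Qs}{u},\qquad
\big(Q\,d\,(d-1)\big)'=\frac{Qs}{u}-2\kappa Q.
$$

The function $Q\,d\,(d-1)$ vanishes at both endpoints. Therefore

$$
\int_0^1\frac{Q(u)^2}{u}\,\mathrm d\Big(-\frac1{g(u)}\Big)=2\kappa\int_0^1Q. \tag{13}
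$$

**Finite laws.** Let $u_i=i/\ell$, and let $Q_\ell$ be the piecewise linear interpolant of $Q$ on this grid. Its slope on $[u_i,u_{i+1}]$ is $g_i=g(t_i)$ for some $t_i\in(u_i,u_{i+1})$.

For small $\delta>0$, define $W$ on the grid by $\mathbb P(W\le u_i)=\delta g_i$ for $0\le i<\ell$, with the remaining mass at $1$. Then $\mathbb E(u-W)_+=\delta Q_\ell(u)$. It follows that

$$
\mathbb EW=1-\delta,\qquad \sigma^2\le\mathbb E(1-W)^2=2\delta\int_0^1Q_\ell .
$$

At the atom $u_i$ with $1\le i<\ell$, the quantities of Section 2.1 are $G=\delta g_i$, $1-\lambda=g_{i-1}/g_i$ and $e=Q(u_i)/g_{i-1}$. Consequently,

$$
\frac{\nu\,\mathbb EW}{\sigma^2}\ge\frac{1-\delta}{2\int_0^1Q_\ell}\ \sum_{i=1}^{\ell-1}\frac{Q(u_i)^2}{u_i}\Big(\frac1{g(t_{i-1})}-\frac1{g(t_i)}\Big).
$$

The sum is a Riemann–Stieltjes sum for (13) with nonnegative terms. Restricting it to compact subintervals of $(0,1)$ shows that its lower limit as $\ell\to\infty$ is at least $2\kappa\int_0^1Q$. Also $\int_0^1Q_\ell\to\int_0^1Q$. Taking $\ell$ large and then $\delta$ small brings the ratio arbitrarily close to $\kappa$.

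Finally, replacing $W$ by $cW$ multiplies $\mathbb EW$, $\nu$ and $\sigma^2$ by $c$, $c$ and $c^2$, respectively, so the ratio is unchanged. Taking $\delta<1-q$ and $c=q/(1-\delta)$ gives a law on $[0,1]$ with mean $q$. ∎
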